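\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\hat{\boldsymbol{\theta}}}
\newcommand{\Bin}{\boldsymbol{\Theta}_0(\delta)}
\newcommand{\Bout}{\widehat{\boldsymbol{\Theta}}_0(\delta)}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{Branch-length Estimation by Maximum Likelihood:\\ A Short Proof with Logarithmic Sample Complexity}
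\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the two-state symmetric Markov model on a binary tree $T=(V,E)$, with all flip probabilities of a small order $\delta$ and only the leaves observed. Clancy, Lyu and Roch proved that, with high probability, the empirical log-likelihood is strongly concave and smooth on a box whose side length does not depend on the tree. Their proof extends over three papers and requires a sample size exponential in the diameter of $T$. We give a self-contained proof of about two pages. It compares the true hidden configuration with two independent draws from the posterior, and consists of one swapping argument and one Peierls estimate. The proof shows that $O(\delta^{-1}\log(|E|/\eps))$ samples suffice on every binary tree for failure probability $\eps$. We also deduce the $O(1/\sqrt m)$ error bound for the maximum likelihood estimator from $m$ samples, and the exponential convergence of coordinate maximization, now from any initial point in the box.
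\end{abstract}

\section{Introduction}

Maximum likelihood estimation is easiest to analyze when the log-likelihood is strongly concave. The maximizer is then unique, its error is controlled by the gradient at the true parameter, and local search finds it. Models with hidden variables seldom have this property on the whole parameter space, because summing over the hidden variables adds a posterior covariance matrix to the Hessian. One can still hope for strong concavity on a region where the data leave little doubt about the hidden variables.

We study this question for \emph{branch-length estimation} under the Cavender--Farris--Neyman (CFN) model \cite{Neyman,Farris,Cavender}. A binary signal passes through noisy edges of a known tree, and the noise levels are to be estimated from the signals at the leaves. Clancy, Lyu and Roch \cite{CLR} showed that, for small noise and enough samples, the empirical log-likelihood is strongly concave and smooth on a box around the true parameter. They used this to obtain statistical and computational guarantees for the maximum likelihood estimator (MLE).

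This paper gives a short proof of their results. If the internal vertices were observed, the Hessian would be diagonal, and each entry would be determined by the number of flips on one edge. We show directly, one sample at a time, that hiding these vertices changes the Hessian very little.

\subsection{Contribution}

We prove the three main theorems of \cite{CLR}, each in a stronger form. Our theorems carry the same numbers as theirs.
\begin{itemize}
\item (\emph{Empirical likelihood landscape}, Thm.~\ref{thm:landscape}) Strong concavity and smoothness hold on the whole box with probability $1-\eps$ once $m\ge C\delta^{-1}\log(|E|/\eps)$. The earlier requirement was $m\ge (C/\delta)^{\diam(T)+8}\log(1/\eps)$.
\item (\emph{Statistical guarantee}, Thm.~\ref{thm:stat}) With the same sample size, the MLE has error $O(\sqrt{\delta\log(|E|/\eps)/m})$ on every edge.
\item (\emph{Computational guarantee}, Thm.~\ref{thm:alg}) From any point of the box, each round of coordinate maximization divides the Euclidean distance to the MLE by at least $3$.
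\end{itemize}
To prove the landscape theorem, we draw two configurations from the posterior and consider the clusters of vertices at which they and the true configuration are not unanimous.
\begin{description}
\item[Step 1.] Row $e$ of the Hessian differs from its fully observed version by $O(\delta^{-2})$ times the mean size of the cluster at the edge $e$ (Lem.~\ref{lem:swap}).
\item[Step 2.] This mean size, even after maximizing over the box, has exponential moment $1+O(\delta^2)$ (Lem.~\ref{lem:peierls}).
\item[Step 3.] Markov's inequality then shows that the diagonal, of order $\delta^{-1}$, dominates every row.
\end{description}

\subsection{Related Works}

Likelihood methods for phylogenies go back to Neyman \cite{Neyman} and Felsenstein \cite{Felsenstein}, and edge-by-edge optimization is used in software such as PHYML \cite{GG}. Steel \cite{Steel} showed that the maximizer need not be unique. For arbitrary data on a fixed tree, Foroughmand-Araabi and Goliaei \cite{FG} recently gave an approximation scheme and a hardness result.

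The only earlier proof of the landscape theorem that we know has three parts. Clancy, Lyu, Roch and Sly \cite{CLRS} obtain tail bounds for magnetizations (posterior means of spins) computed with inexact parameters, by a case analysis over three levels of a nonlinear recursion. Clancy, Lyu and Roch \cite{CLRpop} express Hessian entries as products of functions of magnetizations along paths, and split these products into blocks to control the population Hessian. Finally, \cite{CLR} passes to the empirical Hessian using worst-case bounds on second and third derivatives, a net of the box, and the matrix Bernstein inequality. We use none of these results, and our proof needs no recursion, third derivative, net or matrix concentration. A sample complexity logarithmic in the number of leaves is suggested, and left open, in \cite[Sec.~2.4]{CLRpop}.

We do retain two ideas from those papers: that the likelihood should behave as if the hidden spins were visible \cite{CLRS}, and that concavity should come from diagonal dominance \cite{CLRpop}. Our tools are classical. The formula for the Hessian is Louis's identity \cite{Louis}. Exchanging two independent configurations on a cluster of disagreement is a device of van den Berg \cite{vdB}. Bounding the probability of a cluster by erasing it is the argument of Peierls \cite{Peierls}. The truncation in Section~\ref{sec:alg} is a standard way to interpolate between $L^1$ and $L^\infty$, in the tradition of Orlicz \cite{Orlicz}. What we add is the use of clusters formed from \emph{three} configurations, one of which is the truth. A single estimate then handles ancestral reconstruction, decay of correlations and uniformity in the parameter.

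\section{The Branch-length Estimation Problem}

\subsection{Problem Statement}

Let $T=(V,E)$ be a binary tree, meaning that every degree is $1$ or $3$, with $|E|\ge3$ and leaf set $L$. For a configuration $\sigma\in\{\pm1\}^V$ and an edge $e=\{u,v\}$, put $\sigma_e=\sigma_u\sigma_v$. We call $e$ a \emph{flip} of $\sigma$ if $\sigma_e=-1$. The CFN model with parameter $\bt\in[-1,1]^E$ is
\begin{equation}\label{eq:model}
\P_{\bt}(\sigma)=\frac12\prod_{e\in E}\frac{1+\theta_e\sigma_e}{2}.
\end{equation}
Thus the edges are flips independently, with probabilities $p_e=(1-\theta_e)/2$.

Let $\sigma^{(1)},\dots,\sigma^{(m)}$ be independent samples from $\P_{\bt^*}$, of which only the restrictions to $L$ are observed. The one-sample and empirical log-likelihoods are
\begin{equation}\label{eq:ell}
\ell(\bt;\sigma)=\log\sum_{\tau:\ \tau|_L=\sigma|_L}\P_{\bt}(\tau),
\qquad
\ell(\bt)=\frac1m\sum_{j=1}^m\ell(\bt;\sigma^{(j)}).
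\end{equation}
We write $\hH(\bt)$ for the Hessian of $\ell(\bt)$. The problem is to estimate $\bt^*$ by maximizing $\ell$.

\section{Statement of Results}

\subsection{Assumptions}

We work in the parameter regime of \cite{CLR}.

\begin{definition}[Parameter boxes]
Fix $0<a<a_0<b_0<b$. For $0<\delta\le\min\{1,1/(2b)\}$, let
\[
\Bin=\{\bt: a_0\delta\le p_e\le b_0\delta\ \text{ for all } e\},
\qquad
\Bout=\{\bt: a\delta\le p_e\le b\delta\ \text{ for all } e\}.
\]
\end{definition}

Throughout, $\bt^*\in\Bin$. The further assumption $b\ge 2a$ made in \cite{CLR} is not needed.

\subsection{Comments on Notation}

A \emph{constant} is a positive number that depends only on $a,a_0,b_0,b$. We write $\partial_e=\partial/\partial\theta_e$ and $\|\cdot\|$ for the Euclidean norm, and set
\[
\mu=\frac{a}{16b^2\delta},\qquad
\Lambda=\frac{2b}{a^2\delta},\qquad
M=\frac1{2a\delta},\qquad
r=\min\{a_0-a,\,b-b_0\},\qquad
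\gamma=\frac r{2b}<\frac14 .
\]
The box $\Bout$ has side length less than $2b\delta$, and it contains every $\bt$ with $\|\bt-\bt^*\|_\infty\le 2r\delta$.

\subsection{Empirical Maximum Likelihood Landscape}

\begin{theorem}[Strong concavity and smoothness]\label{thm:landscape}
There are constants $\delta_0$ and $C_1$ with the following property. Let $\delta\le\delta_0$, let $T$ be any binary tree, let $\bt^*\in\Bin$ and $\eps\in(0,1)$, and suppose that
\begin{equation}\label{eq:m}
m\ge C_1\,\delta^{-1}\log(|E|/\eps).
\end{equation}
Then with probability at least $1-\eps$, simultaneously for all $\bt\in\Bout$,
\begin{equation}\label{eq:landscape}
-\Lambda\le\lambda_{\min}(\hH(\bt))\le\lambda_{\max}(\hH(\bt))\le-\mu
\qquad\text{and}\qquad
\max_{e}\sum_{f\ne e}|\hH_{ef}(\bt)|\le\gamma\mu .
\end{equation}
\end{theorem}

Theorem 3.2 of \cite{CLR} asserts eigenvalue bounds of this order, $\delta^{-1}$, when $m\ge(C/\delta)^{\diam(T)+8}\log(1/\eps)$. That condition implies \eqref{eq:m}. Indeed $|E|\le2^{\diam(T)}$, so for $\eps\le1/2$ we have
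\[
\log(|E|/\eps)\le(\diam(T)+1)\log(1/\eps),
\]
and $C=\max\{2,C_1\}$ suffices. For $\eps>1/2$, multiply this $C$ by $\log 2/\log(1/\eps)$; the statement in \cite{CLR} fixes $\eps$ before choosing $C$. Appendix~\ref{app:lower} shows that the order of \eqref{eq:m} cannot be improved in general.

\subsection{Statistical and Computational Guarantees}

Let $\hbt^*$ be a maximizer of $\ell$ over $\Bout$. It is unique when \eqref{eq:landscape} holds.

\begin{theorem}[Statistical guarantee]\label{thm:stat}
If the constant $C_1$ is large enough, there is a constant $C_2$ such that, under the hypotheses of Theorem~\ref{thm:landscape}, the following event has probability at least $1-2\eps$: the bounds \eqref{eq:landscape} hold on $\Bout$, and
\begin{equation}\label{eq:stat}
\|\hbt^*-\bt^*\|_\infty\le C_2\sqrt{\frac{\delta\log(|E|/\eps)}{m}}\le r\delta .
\end{equation}
\end{theorem}

Since $\delta\le1\le\log(|E|/\eps)$, it follows that $\|\hbt^*-\bt^*\|\le C_2\sqrt{|E|/m}\,\log(|E|/\eps)$. This is \cite[Thm.~3.3]{CLR}, without its extra condition $m=\Omega(|E|^2/\eps)$.

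Next, number the edges $1,\dots,|E|$. \emph{Cyclic coordinate maximization} obtains $\hbt_{k+1}$ from $\hbt_k$ by setting, for $e=1,\dots,|E|$ in turn,
\begin{equation}\label{eq:alg}
\hat\theta_{k+1;e}=\argmax_{x\in[-1,1]}\ \ell(\hat\theta_{k+1;1},\dots,\hat\theta_{k+1;e-1},\,x,\,\hat\theta_{k;e+1},\dots,\hat\theta_{k;|E|}).
\end{equation}

\begin{theorem}[Computational guarantee]\label{thm:alg}
On the event of Theorem~\ref{thm:stat}, for every $\hbt_0\in\Bout$, the iterates \eqref{eq:alg} are uniquely defined, stay in $\Bout$, and satisfy
\[
\|\hbt_k-\hbt^*\|\le 3^{-k}\|\hbt_0-\hbt^*\|\qquad\text{for all }k\ge0 .
\]
Consequently,
\[
\|\hbt_k-\bt^*\|\le C_2\sqrt{\frac{\delta|E|\log(|E|/\eps)}{m}}+3^{-k}\|\hbt_0-\hbt^*\| .
\]
\end{theorem}

This implies \cite[Thm.~3.4]{CLR}. There the initial point must lie in a Euclidean ball around $\bt^*$ which is contained in $\Bout$ (the radius is specified in Appendix~C of that paper). The factor given there for the squared distance is $(\Lambda/\mu)(1-\mu/\Lambda)^{k-1}$, which exceeds $9^{-k}$ because $\mu/\Lambda<1/32$.

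\section{Proofs}

\subsection{Characterizing the Likelihood Landscape Using Disagreement Clusters}

Fix $\bt\in\Bout$ and a configuration $\sigma$ on all of $V$. The score of the fully observed model is
\[
s_e(\sigma):=\partial_e\log\P_{\bt}(\sigma)=\frac{\sigma_e}{1+\theta_e\sigma_e}
=\begin{cases}-1/(2p_e)&\text{if $e$ is a flip of $\sigma$,}\\ 1/(2-2p_e)&\text{otherwise.}\end{cases}
\]
We have $|s_e|\le M$ and $\partial_fs_e=-\one\{e=f\}\,s_e^2$. In particular, the fully observed Hessian is diagonal with entries $-s_e(\sigma)^2$.

Let $\tau$ and $\tau'$ be independent draws from $\P_{\bt}$, each conditioned to agree with $\sigma$ on $L$. We write $\avg{\cdot}$ for the expectation over $(\tau,\tau')$, with $\bt$ and $\sigma$ held fixed.

\begin{definition}[Disagreement cluster]
A vertex $v$ is \emph{disputed} if $\sigma_v,\tau_v,\tau'_v$ are not all equal. For an edge $e$, let $S_e$ be the connected component of the set of disputed vertices that contains an endpoint of $e$. If neither endpoint is disputed, let $S_e=\emptyset$.
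\end{definition}

Leaves are never disputed, and neither are the outside neighbors of $S_e$. Write $E(S)$ for the set of edges with at least one endpoint in $S$. A connected set $S$ of $k\ge1$ internal vertices spans $k-1$ edges, so it has $3k-2(k-1)=k+2$ boundary edges, and $|E(S)|\le3k$.

\begin{lemma}[Hessian and clusters]\label{lem:swap}
For every $\bt\in\Bout$, every $\sigma$ and every edge $e$,
\[
\sum_{f\in E}\Big|\partial_e\partial_f\ell(\bt;\sigma)+\one\{e=f\}\,s_e(\sigma)^2\Big|\le 7M^2\avg{|S_e|}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_f=s_f(\tau)-s_f(\tau')$, so that $\frac12\avg{\Delta_e\Delta_f}$ is the posterior covariance of $s_e$ and $s_f$. Differentiating \eqref{eq:ell} gives
\begin{equation}\label{eq:louis}
\partial_e\ell(\bt;\sigma)=\avg{s_e(\tau)},\qquad
\partial_e\partial_f\ell(\bt;\sigma)=-\one\{e=f\}\avg{s_e(\tau)^2}+\tfrac12\avg{\Delta_e\Delta_f}.
\end{equation}
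If $S_e=\emptyset$, then $s_e(\tau)=s_e(\sigma)$ and $\Delta_e=0$. In particular,
\[
\big|\avg{s_e(\tau)^2}-s_e(\sigma)^2\big|\le M^2\avg{|S_e|}.
\]

Now exchange the spins of $\tau$ and $\tau'$ on $S_e$. This leaves the set of disputed vertices unchanged, so it is an involution. Because $\tau=\tau'$ at the outside neighbors of $S_e$, it exchanges $\tau_g$ with $\tau'_g$ for every edge $g\in E(S_e)$, and it affects no other edge. By \eqref{eq:model}, it therefore preserves the law of $(\tau,\tau')$. On the event $\{S_e\neq\emptyset,\ f\notin E(S_e)\}$ it changes the sign of $\Delta_e$ and fixes $\Delta_f$. This event thus contributes nothing to $\avg{\Delta_e\Delta_f}$, and
\[
\frac12\sum_f\big|\avg{\Delta_e\Delta_f}\big|
=\frac12\sum_f\big|\avg{\Delta_e\Delta_f\one\{f\in E(S_e)\}}\big|
\le 2M^2\avg{|E(S_e)|}\le6M^2\avg{|S_e|}.
\]
Adding the last two displays proves the lemma.
\end{proof}

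\begin{lemma}[Clusters are small]\label{lem:peierls}
Let $R_e(\sigma)=\sup_{\bt\in\Bout}\avg{|S_e|}$. There is a constant $C_0$ such that, for $\delta$ below a constant and for every edge $e$,
\[
\E_{\bt^*}\big[\exp R_e(\sigma)\big]\le1+C_0\delta^2 .
\]
\end{lemma}

\begin{proof}
When $S_e\ne\emptyset$, define the \emph{pattern} of $(\sigma,\tau,\tau')$ to be $(S,A,B,B')$, where $S=S_e$ and $A,B,B'$ are the sets of flips of $\sigma,\tau,\tau'$ in $E(S)$. Fix a pattern $P$ that can occur, let $\one_P$ be its indicator, and put
\[
k=|S|,\qquad N=\max\{|A|,|B|,|B'|\}.
\]

\emph{A pattern has many flips.} Each of the $k+2$ boundary edges of $S$ joins a disputed vertex to an undisputed one, so it lies in $A\cup B\cup B'$. Hence $N\ge(k+2)/3$, which forces $N\ge2$ if $k\ge2$. If $k=1$, one of $\tau,\tau'$ differs from $\sigma$ at the vertex of $S$ and agrees with $\sigma$ at its three neighbors. Then $B$ or $B'$ is the complement of $A$ in the three-element set $E(S)$, and again $N\ge2$. In all cases,
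\begin{equation}\label{eq:N}
N\ge\max\{2,k/3\}.
\end{equation}

\emph{Each flip costs a factor $\delta$.} For $F\subseteq E(S)$, let $w_{\bt}(F)=\prod_{g\in F}p_g\prod_{g\in E(S)\setminus F}(1-p_g)$. With $\kappa=\max\{2,b,1/a\}$, both $p_g/\delta$ and $1-p_g$ lie in $[1/\kappa,\kappa]$. So
\begin{equation}\label{eq:w}
\kappa^{-3k}\delta^{|F|}\le w_{\bt}(F)\le\kappa^{3k}\delta^{|F|}\qquad\text{for all }\bt\in\Bout .
\end{equation}
Fix a $\sigma$ whose set of flips in $E(S)$ is $A$; for any other $\sigma$ we have $\one_P=0$. For $P$ to occur, $\tau$ must agree with $\sigma$ at the outside neighbors of $S$ and have flip set $B$ in $E(S)$. These two conditions determine $\tau$ on $S$, so overwriting $\tau$ by $\sigma$ on $S$ is injective on such configurations. The overwriting keeps the leaves, replaces $B$ by $A$, and affects no edge outside $E(S)$. It therefore multiplies posterior probabilities by $w_{\bt}(A)/w_{\bt}(B)$. Since the images have total posterior probability at most $1$,
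\[
\avg{\one_P}\le w_{\bt}(B)/w_{\bt}(A).
\]
The same bound holds with $B'$ in place of $B$ by symmetry, and with $A$ in place of $B$ trivially. Using the largest of the three sets and \eqref{eq:w}, we get $\avg{\one_P}\le\kappa^{6k}\delta^{N-|A|}$ for all $\bt\in\Bout$. Under $\P_{\bt^*}$, the set of flips of $\sigma$ in $E(S)$ equals $A$ with probability $w_{\bt^*}(A)\le\kappa^{3k}\delta^{|A|}$. Hence
\begin{equation}\label{eq:cost}
\E_{\bt^*}\Big[\sup_{\bt\in\Bout}\avg{\one_P}\Big]\le\kappa^{9k}\delta^{N}.
\end{equation}

\emph{Summing over patterns.} The set $S$ is the range of a depth-first walk of $2(k-1)$ steps from an endpoint of $e$. So there are at most $2\cdot3^{2(k-1)}\le9^k$ choices of $S$, and then at most $2^{9k}$ choices of $(A,B,B')$. By Jensen's inequality,
\[
\exp\avg{|S_e|}\le\avg{\exp|S_e|}\le1+\sum_{P}3^{|S|}\avg{\one_P}.
\]
Take the supremum over $\bt$ and then the expectation. With $K=27(2\kappa)^9$, the bounds \eqref{eq:N} and \eqref{eq:cost} give
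\[
\E_{\bt^*}[\exp R_e]-1
\le\sum_{k\ge1}K^k\delta^{\max\{2,k/3\}}
\le2K^6\delta^2+K^6\delta^2\sum_{i\ge1}(K\delta^{1/3})^i
\le3K^6\delta^2,
\]
provided $\delta\le(2K)^{-3}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:landscape}}

Let $\eta=\gamma a^3/(28b^2)$, so that $7M^2\eta\delta=\gamma\mu$. Choose $\delta_0\le\eta/(2C_0)$ small enough for Lemma~\ref{lem:peierls}. Let $q_e$ be the fraction of the samples $\sigma^{(j)}$ in which $e$ is a flip. We claim that with probability at least $1-\eps$, for every edge $e$,
\begin{equation}\label{eq:good}
\frac{a\delta}2\le q_e\le2b\delta
\qquad\text{and}\qquad
\frac1m\sum_{j=1}^mR_e(\sigma^{(j)})\le\eta\delta .
\end{equation}
By Chernoff's bound, a $\mathrm{Binomial}(m,p)$ variable falls outside $[mp/2,2mp]$ with probability at most $2\exp(-mp/8)$. So for a given $e$, the first condition fails with probability at most $2\exp(-am\delta/8)$. By Markov's inequality and Lemma~\ref{lem:peierls}, the second fails with probability at most
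\[
\exp(-\eta m\delta)\,(1+C_0\delta^2)^m\le\exp(-\eta m\delta/2).
\]
As $\eta\le a/4$, the total failure probability is at most $3|E|\exp(-\eta m\delta/2)$. For $C_1\ge4/\eta$, this is at most $3\eps^2/|E|\le\eps$, which proves the claim.

Assume \eqref{eq:good}, and let $\bt\in\Bout$ be arbitrary. The quantity
\[
D_e:=\frac1m\sum_{j=1}^ms_e(\sigma^{(j)})^2=\frac{q_e}{4p_e^2}+\frac{1-q_e}{4(1-p_e)^2}
\]
satisfies
\[
2\mu=\frac{a}{8b^2\delta}\le D_e\le\frac b{2a^2\delta}+1\le\frac\Lambda2 .
\]
Averaging Lemma~\ref{lem:swap} over the samples gives
\[
\big|\hH_{ee}(\bt)+D_e\big|+\sum_{f\ne e}\big|\hH_{ef}(\bt)\big|\le7M^2\eta\delta=\gamma\mu .
\]
This contains the row-sum bound in \eqref{eq:landscape}. By Gershgorin's theorem, every eigenvalue of $\hH(\bt)$ is within $\gamma\mu$ of some $-D_e$, and hence lies in $[-\Lambda,-\mu]$. \qed

\begin{remark}
The population landscape theorem of \cite{CLRpop}, which is an input to \cite{CLR}, is a by-product here. Lemma~\ref{lem:peierls} gives $\E_{\bt^*}R_e\le C_0\delta^2$. By Lemma~\ref{lem:swap}, the population Hessian then differs from the diagonal matrix with entries $-\E_{\bt^*}[s_e^2]\in[-\Lambda/2,-2\mu]$ by a matrix whose absolute row sums are at most $7C_0/(4a^2)\le\gamma\mu$. So its eigenvalues also lie in $[-\Lambda,-\mu]$.
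\end{remark}

\subsection{Proof of Thm.~\ref{thm:stat}}

When \eqref{eq:landscape} holds, $\hH_{ee}\le-\mu$ on the box. The mean value theorem then gives, for $\bt,\bt'\in\Bout$ and every $e$,
\begin{equation}\label{eq:mono}
\sgn(\theta_e-\theta'_e)\,\big(\partial_e\ell(\bt)-\partial_e\ell(\bt')\big)
\le-\mu|\theta_e-\theta'_e|+\gamma\mu\|\bt-\bt'\|_\infty .
\end{equation}

We first bound the gradient at $\bt^*$. By \eqref{eq:louis}, $\partial_e\ell(\bt^*;\sigma)$ is the conditional expectation of $s_e(\sigma)$ given the leaves, where $s_e$ is evaluated at $\bt^*$. It therefore has mean zero, absolute value at most $M$, and variance at most $\E_{\bt^*}[s_e^2]=1/(4p_e^*(1-p_e^*))\le M$. Bernstein's inequality for an average of $m$ such variables gives
\[
\P_{\bt^*}\big(|\partial_e\ell(\bt^*)|>t\big)\le2\exp\Big(-\frac{mt^2}{2M+2Mt/3}\Big)\le2\exp\Big(-\frac{mt^2}{3M}\Big)
\qquad(0<t\le1).
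\]
Take $t=\sqrt{6M\log(|E|/\eps)/m}$. By \eqref{eq:m}, $t^2\le3/(aC_1)$. So for $C_1$ large enough, $t$ is at most the constant $\mu r\delta/2=ar/(32b^2)<1$. A union bound shows that, with probability at least $1-2\eps$, both \eqref{eq:landscape} and $\|\nabla\ell(\bt^*)\|_\infty\le t$ hold.

On this event, choose $e$ maximizing $|\hat\theta^*_e-\theta^*_e|$. Moving coordinate $e$ of $\hbt^*$ towards $\theta^*_e$ keeps the point in the box, so it cannot increase $\ell$. Thus $\sgn(\hat\theta^*_e-\theta^*_e)\,\partial_e\ell(\hbt^*)\ge0$. Applying \eqref{eq:mono} to $\hbt^*$ and $\bt^*$ gives $-t\le-(1-\gamma)\mu\|\hbt^*-\bt^*\|_\infty$. Therefore
\[
\|\hbt^*-\bt^*\|_\infty\le2t/\mu\le r\delta,
\]
which is \eqref{eq:stat} with $C_2=32\sqrt3\,b^2a^{-3/2}$. \qed

\subsection{Proof of Thm.~\ref{thm:alg}}\label{sec:alg}

We derive the rate from the row-sum bound in \eqref{eq:landscape}. We avoid the general lemma on block coordinate minimization in \cite[Lem.~4.6]{CLR}, because the quadratic examples of Sun and Ye \cite[Thm.~3.1]{SY} converge more slowly than that lemma states.

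\emph{The iterates stay in the box.} By \eqref{eq:stat}, $\Bout$ contains every $\bt$ with $\|\bt-\hbt^*\|_\infty\le r\delta$. In particular $\nabla\ell(\hbt^*)=0$. If $\bt\in\Bout$ has $\theta_e=\hat\theta^*_e\pm r\delta$, then \eqref{eq:mono} gives
\[
\pm\,\partial_e\ell(\bt)<-\mu r\delta+\gamma\mu\cdot2b\delta=0 .
\]
Moreover, $\ell$ is concave in $\theta_e$ on all of $[-1,1]$, being an average of logarithms of nonnegative affine functions of $\theta_e$. So an update \eqref{eq:alg} from a point of the box lands in $(\hat\theta^*_e-r\delta,\hat\theta^*_e+r\delta)$. The new point lies in the box, satisfies $\partial_e\ell=0$, and is unique by strong concavity.

\emph{Each round contracts.} Write $\bt=\hbt_{k+1}$ and $d=\hbt_k-\hbt_{k+1}$. For a vector $z$ with $\bt+z\in\Bout$, let $z_{>e}$ be $z$ with coordinates $1,\dots,e$ set to zero, and define
\[
G_e(z)=\frac{\partial_e\ell(\bt)-\partial_e\ell(\bt+z_{>e})}{\gamma\mu}.
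\]
The point $\bt+d_{>e}$ is the one reached just after updating $e$, so $G(d)=\nabla\ell(\bt)/(\gamma\mu)$. We claim that
\begin{equation}\label{eq:G}
\|G(z)-G(z')\|_\infty\le\|z-z'\|_\infty
\qquad\text{and}\qquad
\|G(z)\|_1\le\|z\|_1 .
\end{equation}
The first bound follows from the row sums in \eqref{eq:landscape}, since coordinate $e$ of $z_{>e}-z'_{>e}$ is zero. For the second, let $\mathbf u_f$ be the $f$th unit vector and change one coordinate at a time:
\[
G_e(z)=-\frac1{\gamma\mu}\sum_{f>e}z_f\int_0^1\hH_{ef}(\bt+z_{>f}+xz_f\mathbf u_f)\,dx .
\]
The point at which $\hH$ is evaluated lies in the box and does not depend on $e$. Summing absolute values over $e$, and using \eqref{eq:landscape} and the symmetry of $\hH$, proves the second bound.

For $t\ge0$, take $z_f=\sgn(d_f)(|d_f|-t)_+$. Then $\bt+z\in\Bout$ and $\|d-z\|_\infty\le t$, so \eqref{eq:G} gives
\[
\sum_e(|G_e(d)|-t)_+\le\|G(z)\|_1\le\sum_f(|d_f|-t)_+ .
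\]
Integrating over $t\ge0$ yields $\|G(d)\|^2\le\|d\|^2$. Together with strong concavity, this shows that
\[
\|\hbt_{k+1}-\hbt^*\|\le\frac{\|\nabla\ell(\hbt_{k+1})\|}{\mu}\le\gamma\|d\|
\le\gamma\|\hbt_k-\hbt^*\|+\gamma\|\hbt_{k+1}-\hbt^*\| .
\]
As $\gamma<1/4$, we conclude that $\|\hbt_{k+1}-\hbt^*\|\le\frac13\|\hbt_k-\hbt^*\|$. The last assertion of the theorem follows from \eqref{eq:stat} and the triangle inequality. \qed

\section*{Conclusion}

An edge flips with probability of order $\delta$, whereas a dispute at one of its endpoints has probability $O(\delta^2)$. The landscape theorem follows from this gap. Because the estimate on disputes is uniform over the box for each sample, the only union bound is over edges, and the sample complexity is logarithmic. We have not tried to optimize $\delta_0$, and the counting argument makes it very small. How close to the Kesten--Stigum threshold these conclusions persist is not addressed here.

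\appendix

\section{Sharpness of the sample complexity}\label{app:lower}

This appendix is not used in the proofs above. A \emph{cherry} is a pair of leaves with a common neighbor. In a complete binary tree the number of cherries is proportional to $|E|$, so for large trees of this kind the following bound matches \eqref{eq:m} up to a constant.

\begin{proposition}
Let $T$ have at least four leaves and $h$ cherries, let $\eps\le1/2$, and let $\delta$ be below a constant. If $\lambda_{\max}(\hH(\bt^*))\le-\mu$ with probability at least $1-\eps$, then
\[
m\ge\frac1{4b\delta}\log\frac h{2\eps}.
\]
\end{proposition}

\begin{proof}
Let $e,f$ be the two pendant edges of a cherry, and let $g$ be the third edge at their common vertex. Suppose the two leaves agree in $\sigma$. Summing over the spin of the common vertex shows that the probability of $\sigma|_L$ is a combination of
\[
X=(1-p_e)(1-p_f)(1-p_g)+p_ep_fp_g
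\quad\text{and}\quad
Y=(1-p_e)(1-p_f)p_g+p_ep_f(1-p_g),
\]
with nonnegative coefficients that do not involve $p_e$. On $\Bout$ we have
\[
|\partial X/\partial p_e|\le1\le8X,\qquad |\partial Y/\partial p_e|=|p_f-p_g|\le(4b/a)Y .
\]
Hence $|\partial_e\ell(\bt;\sigma)|\le4b/a$. The likelihood is affine in $\theta_e$, so for small $\delta$,
\[
\partial_e^2\ell(\bt;\sigma)=-(\partial_e\ell(\bt;\sigma))^2\ge-16b^2/a^2>-\mu .
\]
Thus $\lambda_{\max}(\hH(\bt^*))\le-\mu$ requires the leaves of every cherry to disagree in some sample. Distinct cherries have disjoint pendant edges, so these events are independent. For $2b\delta\le1/2$, they all occur with probability at most
\[
\big(1-(1-2b\delta)^m\big)^h\le\exp\big(-h\exp(-4b\delta m)\big).
\]
This must be at least $1-\eps\ge\exp(-2\eps)$, which gives the claim.
\end{proof}

\end{document}
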